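\documentclass{report}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{setup}[thm]{Setup}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gaus}{\mathcal{N}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\hatket}[1]{|\widehat{#1}\rangle}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\Op}{O_{\prec}}
\newcommand{\nexort}{\textsc{Ne}$\otimes$\textsc{or}$\top$}
\newcommand{\MatMul}{\texttt{MatMul}}
\newcommand{\Outer}{\texttt{OuterNonlin}}
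\newcommand{\Avg}{\texttt{Avg}}

\title{A Short Proof of the Master Theorem for\\
Tensor Programs with Nonlinear Outer Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much machinery does it take to justify the infinite-width limit of a Tensor Program?
Yang and Littwin base their theory of adaptive optimizers on the \nexort{} Master Theorem.
Their proof draws on rank stability, Baranyai's theorem, derivative bounds of all orders,
and a chaining argument.
We give a short, self-contained proof that uses none of these.
It covers the whole theorem: Gaussian and non-Gaussian matrices, almost sure and $L^p$
convergence, the rate $\tilde O(n^{-1/2})$, and initial scalars that depend arbitrarily on
the matrices.
Two observations make this possible.
1) The empirical Cholesky factor is always close to \emph{some} square root of the limiting
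covariance, however singular that covariance is.
2) One elementary lemma on substituting a random parameter handles this square root, the
nonlinear outer products, and the initial scalars.
\end{abstract}

\tableofcontents

\chapter{Introduction}

A Tensor Program is a finite computation built from large random matrices, coordinatewise
nonlinearities, and averages.
Yang and Littwin \cite{tp4b} introduced the language \nexort{}, whose nonlinear outer
products can express optimizers such as Adam.
Their main theorem, the \emph{Master Theorem} \cite[Theorem 2.6.10]{tp4b}, computes the limit
of every scalar in such a program as the width $n$ tends to infinity.
Their neural tangent limit, maximal update limit, and classification of parametrizations are
derived from it.
This paper gives a new proof of the Master Theorem.

\paragraph{Why Is the Existing Proof Long?}
The argument in \cite{tp4b} meets four obstacles and brings a different tool to each.
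First, Gaussian conditioning produces pseudo-inverses of Gram matrices, which are
discontinuous where the rank drops. These are controlled by the earlier Master Theorem and
the rank stability theorem of \cite{tp3}.
Second, an outer product averages dependent terms. These are decoupled by Baranyai's theorem
on hypergraph factorizations.
Third, non-Gaussian matrices are treated by adapting the bounds of \cite{tp3b} on mixed
derivatives of all orders.
Fourth, initial scalars that converge slowly call for a chaining argument, whose details are
postponed to a later paper.

\paragraph{Conditioning Without Inverses}
We never invert a Gram matrix.
We compare its Cholesky factor with the nearest square root of the limiting covariance, and
we allow that square root to be random.
No constant in the proof then depends on a rank or a smallest eigenvalue.
The resulting estimate is therefore uniform in the values of the initial scalars, and the
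fourth obstacle disappears along with the first.

\paragraph{Contributions}
\begin{itemize}
\item We prove the Gaussian case by one induction over the program. A short lemma on square
roots of matrices (Lemma~\ref{lem:align}) replaces rank stability, and a law of large numbers
(Lemma~\ref{lem:lln}) replaces Baranyai's theorem.
\item We prove the non-Gaussian case using three derivatives in one matrix entry at a time.
\item We obtain a finite-width moment bound that is uniform in the initial scalars
(Theorem~\ref{thm:uniform}). It gives a complete proof of the step postponed in \cite{tp4b}.
\end{itemize}
No result about Tensor Programs or message passing is assumed.
Beyond elementary probability and linear algebra, we use three standard inequalities, stated
in Section~\ref{sec:tools}.

\section{Related Work}

\paragraph{Tensor Programs}
The language, the limit objects, and the theorem are from \cite{tp4b}, which builds on
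\cite{tp3,tp3b}.
We also keep two ideas from those proofs.
One is to tolerate errors of Euclidean norm $n^{o(1)}$, since they survive both matrix
multiplication and nonlinearities \cite{tp4b}.
The other is to gain a factor $1/n$ in the derivatives of a scalar by writing
backpropagation as a program \cite{tp3b,tp4b}.
Agazzi, Mosig Garc\'ia, and Trevisan \cite{amt} obtain the rate $n^{-1/2}$ for Gaussian
programs with Lipschitz nonlinearities and no transposes, after a reduction to the
nondegenerate case. Backward passes are treated in \cite{backward} under a nondegeneracy
assumption.

\paragraph{Gaussian Conditioning}
The conditioning technique is due to Bolthausen \cite{bolthausen} and to Bayati and
Montanari \cite{bm}.
Lemma~\ref{lem:cond} is a version of its orthonormalized form, which appears in
\cite{lu,liwei,reeves}.
The closest precedent for Section~\ref{sec:gauss} is the coupling of Reeves \cite{reeves},
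which has Euclidean error $O(1)$ for Lipschitz iterations. Its bounds assume a positive
definite limiting covariance and depend on the condition number.
Berthier, Montanari, and Nguyen \cite{bmn} remove degeneracy by adding noise, without a rate.
Our Lemma~\ref{lem:align} is a variant of Goffin and Hoffman's comparison \cite{gh} between
the Hausdorff distance of two ellipsoids and the distance of their matrices.

\paragraph{Universality}
Universality of message passing was proved by the moment method in \cite{blm} and by
interpolation in \cite{chenlam}.
Han \cite{han} and Dwivedi and Kim \cite{dk} combine leave-out estimates with Lindeberg
replacement \cite{chatterjee} for Lipschitz iterations.
Section~\ref{sec:nongauss} follows the same plan.
We retain the rate by applying the replacement to a high moment of the error.
This device, like the notation $\prec$ below, is adapted from random matrix theory; see for
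example \cite{ky}.

\section{Notations}

Greek subscripts range over $[n]=\{1,\dots,n\}$, and $\avg{x_\alpha}_\alpha$ is the average
over $\alpha$; the same notation is used for several indices.
We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the largest
absolute entry, $\|\cdot\|$ for the operator norm, and $\|X\|_p=(\E|X|^p)^{1/p}$.
The all-ones vector is $\one$, and $\zeta$ is a standard Gaussian vector of whatever
dimension is needed.
The width $n$ is always at least the total number of vectors and scalars in the program.
Constants $C$ may change from line to line and may depend on the program and on the moment
bounds for its matrices.

A function $f$ is \emph{pseudo-Lipschitz} if $|f(u)-f(v)|\le C(1+|u|+|v|)^C|u-v|$.
It is \emph{polynomially smooth} if it is $C^\infty$ and each of its derivatives has
polynomial growth; such a function is pseudo-Lipschitz.
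As in \cite{tp4b}, $X=\tilde O(n^k)$ means that $n^{-k-\epsilon}X\to0$ almost surely for
every $\epsilon>0$.

\paragraph{Moment Domination}
Most quantities below depend on $n$ and on a deterministic parameter $\theta\in\R^l$.
For a deterministic $a=a(n)>0$, we write $X\prec a$, or $X=\Op(a)$, if for every $p\ge1$ and
$\epsilon>0$ there is $C$ such that
\[
\|X\|_p\le C(1+|\theta|)^C\,n^\epsilon a\qquad\text{for all $n$ and $\theta$.}
\]
If $X$ carries further indices, $C$ must not depend on them.
By the Minkowski and H\"older inequalities, such bounds can be added, averaged, and
multiplied.
They also survive a maximum over $N\le n^{O(1)}$ indices, because
$\|\max_j|X_j|\|_p\le N^{1/q}\max_j\|X_j\|_q$ for every $q\ge p$.
For a deterministic $X$ that does not depend on $n$, the relation $X\prec1$ just means
polynomial growth in $\theta$.

\paragraph{Tame Functions}
A function $f$ that may depend on $\theta$, but not on $n$, is \emph{tame} if, for some $C$
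independent of $\theta$,
\[
|f(0)|\le C(1+|\theta|)^C,\qquad |f(u)-f(v)|\le C(1+|\theta|+|u|+|v|)^C|u-v|.
\]
Tameness is preserved by sums, products, and compositions. It is also preserved by
integrating out some arguments against a centered Gaussian law with covariance
$\Sigma(\theta)\prec1$.

\chapter{Exposition of the Main Result}

We recall the definitions of \cite{tp4b}, state the theorem, and outline the proof.

\section{Programs and Setups}

\begin{defn}
A \nexort{} program starts from finitely many initial scalars $\cc^0\in\R^l$, initial
vectors in $\R^n$, and a finite set $\calW$ of $n\times n$ matrices.
It then executes a fixed finite list of instructions of three kinds.
\begin{description}
\item[\Avg] From an existing vector $x$, create the scalar $\avg{x_\alpha}_\alpha$.
\item[\MatMul] From an existing vector $x$ and some $W\in\calW$, create $Wx$ or $W^\top x$.
\item[\Outer] Let $X$ be the matrix whose columns are the existing vectors, $X_\alpha$ its
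rows, and $\cc$ the list of existing scalars. For some $r\ge0$ and some function $\psi$,
create the vector with entries
$\avg{\psi(X_\alpha;X_{\beta_1};\dots;X_{\beta_r};\cc)}_{\beta_1\cdots\beta_r}$.
\end{description}
\end{defn}

In both of the following setups, the entries of all matrices and initial vectors are mutually
independent, the initial vectors are standard Gaussian, and $\cc^0\to0$ almost surely.
Nothing is assumed about how $\cc^0$ depends on the matrices and vectors, or about the joint
law for different $n$.

\begin{setup}[Gaussian]\label{setup:g}
The matrix entries have law $\Gaus(0,1/n)$, and every $\psi$ is pseudo-Lipschitz.
\end{setup}

\begin{setup}[Non-Gaussian]\label{setup:ng}
The matrix entries have mean $0$ and variance $1/n$, and there are constants $\nu_k$ with
$\E|W_{\alpha\beta}|^k\le\nu_kn^{-k/2}$ for all $k\ge3$.
Every $\psi$ is polynomially smooth, and $\sup_n\|\cc^0\|_p<\infty$ for every $p$.
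\end{setup}

\section{Limit Objects}

\begin{defn}\label{def:ket}
Each vector $x$ is assigned a random variable $\ket x$, its \emph{ket}, and each scalar $c$ a
number $\mathring c$. We write $\braket xy=\E\,\ket x\ket y$.
\begin{description}
\item[\texttt{Init}] The initial vectors have independent $\Gaus(0,1)$ kets, and
$\mathring\cc^0=0$.
\item[\Avg] The average of $x$ is assigned $\E\ket x$.
\item[\Outer] The new ket is $f(\ket X)$, where
$f(a)=\E\,\psi(a;\ket X^{(1)};\dots;\ket X^{(r)};\mathring\cc)$ and the $\ket X^{(s)}$ are
independent copies of the tuple $\ket X$ of existing kets.
\item[\MatMul] Let $W$ be a matrix of $\calW$ or the transpose of one, and let
$W^\top y^1,\dots,W^\top y^k$ be the earlier products involving $W^\top$. Then
\[
\ket{Wx}=\hatket{Wx}+\sum_{j=1}^k b_j\ket{y^j},\qquad
b_j=\E\frac{\partial\ket x}{\partial\hatket{W^\top y^j}}.
\]
The \emph{hat-kets} are centered, jointly Gaussian, and independent of the initial kets.
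The covariance of $\hatket{Wx}$ and $\hatket{W'x'}$ is $\braket x{x'}$ if $W$ and $W'$ are the
same symbol, and $0$ otherwise. A matrix and its transpose count as different symbols.
\end{description}
\end{defn}

A pseudo-Lipschitz function need not be differentiable on the support of a singular Gaussian
law. As in \cite{tp3,tp4b}, the expected derivatives are therefore understood through Stein's
identity: $b$ is any solution of
\begin{equation}\label{eq:dot}
\sum_{j'}\braket{y^j}{y^{j'}}\,b_{j'}=\E\,\hatket{W^\top y^j}\ket x\qquad(j=1,\dots,k).
\end{equation}
Two solutions differ by a null vector of the Gram matrix, so they give the same ket.
Lemma~\ref{lem:stein} shows that a solution exists.

\section{The Master Theorem}

\begin{thm}[\nexort{} Master Theorem \cite{tp4b}]\label{thm:master}
In Setup~\ref{setup:g} or~\ref{setup:ng}, every scalar $c$ of the program converges almost
surely to $\mathring c$.
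In Setup~\ref{setup:ng}, it also converges in $L^p$ for every $p\in[1,\infty)$.
In either setup, $\cc^0=\tilde O(n^{-1/2})$ implies $c-\mathring c=\tilde O(n^{-1/2})$.
\end{thm}

We deduce this from an estimate for deterministic initial scalars.
Let $c_n(\theta)$ be the value of $c$ when $\cc^0$ is replaced by $\theta\in\R^l$.
Let $\mathring c(\theta)$ be given by Definition~\ref{def:ket} with $\mathring\cc^0=\theta$.
Thus $c=c_n(\cc^0)$ and $\mathring c=\mathring c(0)$.

\begin{thm}[Uniform Estimate]\label{thm:uniform}
In either setup, $c_n(\theta)-\mathring c(\theta)\prec n^{-1/2}$.
\end{thm}

\section{Proof Sketch}

Every ket is a function $F(\gamma)$ of one Gaussian vector $\gamma\sim\Gaus(0,\Sigma)$.
For Gaussian matrices, Gram--Schmidt orthonormalization of the inputs to \MatMul{} produces a
triangular coefficient matrix $R$ and a standard Gaussian matrix $Z$ with $n$ rows.
We show that the vector with ket $F(\gamma)$ is within Euclidean distance $\Op(1)$ of
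$F(ZR^\top)$, where $F$ acts on each row.

\paragraph{Core Insight}
One would like $R$ to be close to the Cholesky factor of $\Sigma$, but Cholesky factors are
discontinuous at singular matrices. For example,
$\left(\begin{smallmatrix}t&0\\1&0\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}t&0\\0&1\end{smallmatrix}\right)$
stay far apart as $t\to0$, although their covariances have the same limit.
They do become close after a rotation.
In the same way, $R$ is always within $\Op(n^{-1/2})$ of some $S$ with $SS^\top=\Sigma$.
This $S$ depends on $Z$, so the rows of $ZS^\top$ need not be independent.
But $S$ has a fixed number of entries, and the law of large numbers holds for all of its
values at once.

\paragraph{The Remaining Steps}
For non-Gaussian matrices, the first three derivatives of a scalar in one matrix entry are
$\Op(n^{-1})$. Replacing $O(n^2)$ entries one at a time thus costs
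$n^2\cdot n^{-3/2}\cdot n^{-1}=n^{-1/2}$.
Finally, $\theta$ also has a fixed number of entries, so we may substitute $\cc^0$ for it.

\chapter{Proof of the Master Theorem}

\section{Basic Tools}\label{sec:tools}

We use the following standard inequalities. In them $p\ge2$, and $C_p$ depends only on $p$.
\begin{description}
\item[Gaussian Poincar\'e \cite{pisier}.] If $\Phi$ is a real pseudo-Lipschitz function on a
Euclidean space, then $\|\Phi(\zeta)-\E\Phi(\zeta)\|_p\le C_p\|\nabla\Phi(\zeta)\|_p$.
\item[Marcinkiewicz--Zygmund \cite{ct}.] If $w_1,\dots,w_n$ are independent and centered and
$v\in\R^n$, then $\|\sum_\beta v_\beta w_\beta\|_p\le C_p|v|\max_\beta\|w_\beta\|_p$.
\item[Matrix Bernstein \cite{tropp}.] Let $A_k$ be independent centered $n\times n$ matrices
with $\|A_k\|\le L$, such that $\sum\E A_kA_k^\top$ and $\sum\E A_k^\top A_k$ have operator
norm at most $1$. Then $\Pr(\|\sum A_k\|\ge t)\le2n\exp(-t^2/(2+2Lt/3))$ for $t\ge0$.
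\end{description}

\subsection{Random Parameters}

In the next two lemmas the dimensions $d$ and $k$ are fixed, and $U$ may depend on all the
other randomness in any way.

\begin{lemma}[Substitution]\label{lem:sub}
Suppose $X(u)\prec a$ for $u\in\R^d$, with $(\theta,u)$ in the role of the parameter.
If $U\prec1$ takes values in the grid $n^{-1}\mathbb Z^d$, then $X(U)\prec a$.
\end{lemma}
\begin{proof}
Fix $p\ge2$ and $\epsilon>0$, and let $C$ be the corresponding constant for $X$.
Put $m=C+d+1$ and $X^*=\sup_u(1+|u|)^{-m}|X(u)|$, with $u$ ranging over the grid.
Bound the $p$th power of this supremum by the sum of the $p$th powers.
Since $\sum_u(1+|u|)^{-d-1}=O(n^d)$, we get
$\|X^*\|_p\le C'(1+|\theta|)^Cn^{\epsilon+d/p}a$.
By Cauchy--Schwarz,
\[
\|X(U)\|_{p/2}\le\|(1+|U|)^m\|_p\,\|X^*\|_p\le C''(1+|\theta|)^{C''}n^{2\epsilon+d/p}a .
\]
This suffices, because $p$ can be taken arbitrarily large and $\epsilon$ arbitrarily small.
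\end{proof}

\begin{lemma}[Law of Large Numbers]\label{lem:lln}
Let $z_1,\dots,z_n$ be independent standard Gaussian vectors in $\R^k$, and let
$f:\R^k\times\R^d\to\R$ be tame. Put
\[
X_1(u)=\avg{f(z_\alpha,u)}_\alpha-\E f(\zeta,u),\qquad
X_2(u)=\avg{f(z_\alpha,u)^2}_\alpha^{1/2}-\big(\E f(\zeta,u)^2\big)^{1/2}.
\]
Then $X_1(U)\prec n^{-1/2}$ and $X_2(U)\prec n^{-1/2}$ for every random $U\prec1$ in $\R^d$.
\end{lemma}
\begin{proof}
First fix $u$, and call the two empirical terms $\Phi_1$ and $\Phi_2$.
Each is an $n^{-1/2}$-Lipschitz function of the vector $(f(z_\alpha,u))_\alpha$.
Its gradient in $(z_1,\dots,z_n)$ therefore has norm at most
$Cn^{-1/2}(1+|\theta|+|u|+\max_\alpha|z_\alpha|)^C$.
The Poincar\'e inequality gives $\Phi_j-\E\Phi_j\prec n^{-1/2}$ with parameter $(\theta,u)$.
Moreover,
\[
\E\Phi_1=\E f(\zeta,u),\qquad \E\Phi_2^2=\E f(\zeta,u)^2,\qquad
0\le\|\Phi_2\|_2-\E\Phi_2\le\|\Phi_2-\E\Phi_2\|_2 .
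\]
Hence $X_j(u)\prec n^{-1/2}$ for $j=1,2$.
Now round $U$ to the grid $n^{-1}\mathbb Z^d$.
By tameness this changes $X_j(U)$ by $\Op(n^{-1})$, and Lemma~\ref{lem:sub} applies.
\end{proof}

\subsection{Square Roots of a Covariance}

By a \emph{square root} of a positive semidefinite matrix $\Sigma$ we mean any square matrix
$S$ with $SS^\top=\Sigma$. For every such $S$, the vector $S\zeta$ has law $\Gaus(0,\Sigma)$.

\begin{lemma}[Alignment]\label{lem:align}
Let $\Sigma$ be a positive semidefinite $k\times k$ matrix with orthonormal eigenvectors
$e_1,\dots,e_k$. Suppose that $R\in\R^{k\times k}$ and $\eta>0$ satisfy
\[
\big|\,|R^\top v|-(v^\top\Sigma v)^{1/2}\big|\le\eta
\qquad\text{for all $v=e_s\pm e_t$, \ $s,t\in[k]$.}
\]
Then $\Sigma$ has a square root $S$ with $\|R-S\|\le(2k+1)\eta$.
\end{lemma}
\begin{proof}
Work in the eigenbasis, where $B=\Sigma^{1/2}=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$.
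Put $H=RR^\top-B^2$.
For $v=e_s\pm e_t$ the hypothesis gives $|v^\top Hv|\le\eta(2\sigma_s+2\sigma_t+\eta)$.
By polarization, $|H_{st}|\le\eta(\sigma_s+\sigma_t+\eta)$.
So the symmetric matrix $D$ with entries $D_{st}=H_{st}/(\sigma_s+\sigma_t+\eta)$ has
$\|D\|\le k\eta$.
It satisfies $BD+DB+\eta D=H$, whence
\[
\|RR^\top-(B+D)^2\|=\|\eta D-D^2\|\le(k+1)^2\eta^2 .
\]

Any two positive semidefinite matrices $A_1,A_2$ satisfy
$\|A_1-A_2\|^2\le\|A_1^2-A_2^2\|$.
Indeed, if $v$ is a unit eigenvector of $A_1-A_2$ with eigenvalue $\lambda$, then
$|v^\top(A_1^2-A_2^2)v|=|\lambda|\,v^\top(A_1+A_2)v\ge\lambda^2$.
Taking $A_1=(RR^\top)^{1/2}$ and $A_2=((B+D)^2)^{1/2}$, we get $\|A_1-A_2\|\le(k+1)\eta$.
By polar decomposition, $R=A_1O_1$ and $A_2=(B+D)O_2$ with $O_1,O_2$ orthogonal.
Set $S=BO_2O_1$. Then $SS^\top=\Sigma$ and $R-S=(A_1-A_2)O_1+DO_2O_1$.
\end{proof}

\begin{lemma}[Stein's Identity]\label{lem:stein}
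Let $G:\R^k\to\R$ be tame, and let $\Sigma=\Sigma(\theta)\prec1$ be a covariance matrix.
There is a vector $b=b(\theta)\prec1$ such that
\[
\E[\zeta\,G(S\zeta)]=S^\top b\qquad\text{for every square root $S$ of $\Sigma$.}
\]
In particular, $\E[\gamma\,G(\gamma)]=\Sigma b$ for $\gamma\sim\Gaus(0,\Sigma)$.
\end{lemma}
\begin{proof}
The functions $G_\tau(u)=\E G(u+\tau\zeta)$ are smooth, and tame uniformly in $\tau\in(0,1]$.
Gaussian integration by parts gives $\E[\zeta\,G_\tau(S\zeta)]=S^\top b_\tau$, where
$b_\tau=\E\nabla G_\tau(\gamma)$.
The vector $b_\tau$ does not depend on $S$ and has norm at most $C(1+|\theta|)^C$.
Let $b$ be a limit point of $b_\tau$ as $\tau\to0$, and use dominated convergence.
For the last claim, multiply by $S$.
\end{proof}

\section{Uniformized Programs}\label{sec:uniformized}

Until Section~\ref{sec:scalars}, the initial scalars equal a deterministic $\theta$.
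We store each scalar $c$ as the constant vector $c\one$.
Then \Avg{} is an \Outer{} with $r=1$ and linear $\psi$, and any $\psi$ can read its scalar
arguments from the row $X_\alpha$.
The ket of $c\one$ is the constant $\mathring c(\theta)$.

A program is now a list of vectors $x^1,\dots,x^M$, whose lines are of three kinds.
\begin{itemize}
\item On an \emph{initial line}, $x^i$ is a standard Gaussian initial vector or some
$\theta_j\one$.
\item On a \MatMul{} line, $x^i=W_iy^i$. Here the symbol $W_i$ is a matrix of $\calW$ or its
transpose, and $y^i$ is one of $x^1,\dots,x^{i-1}$.
\item On an \Outer{} line, $x^i=T_\psi(x^1,\dots,x^{i-1})$, where
$T_\psi(X)_\alpha=\avg{\psi(X_\alpha;X_{\beta_1};\dots;X_{\beta_r})}_{\beta_1\cdots\beta_r}$.
\end{itemize}
For a \MatMul{} line $i$, we define two sets of \MatMul{} lines by equality of symbols:
\[
J_i=\{j\le i:W_j=W_i\},\qquad K_i=\{k<i:W_k=W_i^\top\}.
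\]
The \MatMul{} lines that share a symbol form a \emph{block}, and every other line is a block
by itself.
For a matrix $A$ indexed by pairs of lines, $A_J$ is the principal submatrix on $J$.

\subsection{Kets as Functions of One Gaussian Vector}

Let $\gamma_i$ be the hat-ket of $x^i$ on a \MatMul{} line, and the ket of $x^i$ on a Gaussian
initial line.
On every other line, let $\gamma_i$ be an independent $\Gaus(0,1)$ variable that only fills
the slot.
Then $\gamma\sim\Gaus(0,\Sigma)$ with $\Sigma$ block diagonal.

We have $\ket{x^i}=F_i(\gamma)$ for the following functions $F_i$ of the first $i$
coordinates. Write $F_{<i}=(F_1,\dots,F_{i-1})$, and write $G_i$ for the $F_j$ such that
$y^i$ is $x^j$.
On an initial line, $F_i(u)$ is $u_i$ or $\theta_j$.
On an \Outer{} line,
\begin{equation}\label{eq:Fouter}
F_i(u)=\E\,\psi\big(F_{<i}(u);F_{<i}(\gamma^{(1)});\dots;F_{<i}(\gamma^{(r)})\big),
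\end{equation}
where the $\gamma^{(s)}$ are independent copies of $\gamma$.
On a \MatMul{} line,
\begin{equation}\label{eq:Fmat}
F_i(u)=u_i+\sum_{k\in K_i}b^i_k\,G_k(u),\qquad
\Sigma_{ij}=\E\,G_i(\gamma)G_j(\gamma)\quad(j\in J_i),
\end{equation}
where $b^i\in\R^{i-1}$ is given by Lemma~\ref{lem:stein} for $G_i$ and $\Sigma_{[i-1]}$.
Since $\Sigma$ is block diagonal, the restriction of $b^i$ to $K_i$ solves \eqref{eq:dot}.
By induction on $i$, every $F_i$ is tame and $\Sigma\prec1$.

\subsection{Stability}

For any $e\in\R^n$, the vector $(e_\alpha+r\avg{e_\beta}_\beta)_\alpha$ has norm at most
$(r+1)|e|$.
Apply this to $e_\alpha=|X_\alpha-X'_\alpha|$ and note that
$|X'|_\infty\le|X|_\infty+|X-X'|$. For pseudo-Lipschitz $\psi$ we obtain
\begin{equation}\label{eq:lip}
|T_\psi(X)-T_\psi(X')|\le C\,(1+|X|_\infty+|X-X'|)^C\,|X-X'| .
\end{equation}

\begin{lemma}[Stability]\label{lem:stab}
Run the first $m$ lines of a program on two sets of matrices and initial data, and mark the
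second run with tildes. Suppose that $L\ge1$ bounds each of the following for $i\le m$:
\begin{itemize}
\item $|x^i|_\infty$ on every line;
\item $|x^i-\tilde x^i|$ on initial lines;
\item $\|\tilde W_i\|$ and $|(W_i-\tilde W_i)y^i|$ on \MatMul{} lines.
\end{itemize}
Then $|x^i-\tilde x^i|\le CL^C$ for all $i\le m$.
\end{lemma}
\begin{proof}
Induct on $i$. On \Outer{} lines use \eqref{eq:lip}. On \MatMul{} lines use
$x^i-\tilde x^i=(W_i-\tilde W_i)y^i+\tilde W_i(y^i-\tilde y^i)$.
\end{proof}

\section{Gaussian Matrices}\label{sec:gauss}

In this section we prove Theorem~\ref{thm:uniform} in Setup~\ref{setup:g}.

\subsection{Conditioning}

We define vectors $z^1,\dots,z^M$ and a lower triangular, block diagonal matrix $R$.
Let $\xi^1,\dots,\xi^M$ be new independent standard Gaussian vectors in $\R^n$.
If line $i$ is not a \MatMul{} line, set $R_{ii}=1$. Set $z^i=x^i$ if it is a Gaussian initial
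line, and $z^i=\xi^i$ otherwise.

On the \MatMul{} lines, run Gram--Schmidt on the inputs $y^i$ separately in each block.
This gives orthonormal vectors $(q^j)_{j\in J_i}$ and coefficients $R_{ij}$ with
\begin{equation}\label{eq:gs}
y^i=\sqrt n\sum_{j\in J_i}R_{ij}\,q^j .
\end{equation}
If $y^i$ lies in the span of the earlier $q^j$ of its block, then $R_{ii}=0$, and we obtain
$q^i$ from the first coordinate vector outside that span.
Let $P_i$ be the orthogonal projection onto the span of $(q^k)_{k\in K_i}$, and set
\[
z^i=\sqrt n\,(I-P_i)W_iq^i+P_i\xi^i .
\]
For a set $J$ of lines, $Z_J$, $Q_J$, and $Y_J$ are the matrices with columns $z^j$, $q^j$,
and $y^j$ for $j\in J$. We write $Z=Z_{[M]}$.

\begin{lemma}\label{lem:cond}
The entries of $Z$ are independent $\Gaus(0,1)$ variables.
On a \MatMul{} line $i$, with $J=J_i$ and $K=K_i$,
\begin{equation}\label{eq:cond}
x^i=\sum_{j\in J}R_{ij}z^j+\frac1{\sqrt n}\,Q_KZ_K^\top y^i
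-\sum_{j\in J,\,k\in K}R_{ij}N_{jk}\,q^k ,
\end{equation}
where each $N_{jk}$ has law $\Gaus(0,1)$.
\end{lemma}
\begin{proof}
Let $k\in K_i$. Since $K_k\subseteq J_i\setminus\{i\}$, we have $P_kq^i=0$. Therefore
$z^k\cdot q^i=\sqrt n\,(W_kq^k)\cdot q^i=\sqrt n\,q^k\cdot(W_iq^i)$, and so
\begin{equation}\label{eq:Wq}
\sqrt n\,W_iq^i=(I-P_i)z^i+\sum_{k\in K_i}(z^k\cdot q^i)\,q^k .
\end{equation}
Let $\mathcal F_i=\sigma(z^1,\dots,z^i)$.
By \eqref{eq:gs}, \eqref{eq:Wq}, and induction, $x^i$ is $\mathcal F_i$-measurable, while
$q^i$ and $P_i$ are $\mathcal F_{i-1}$-measurable.

For $W\in\calW$, let $V_i(W)$ be the space of $n\times n$ matrices $A$ such that, for all
$j\le i$, we have $Aq^j=0$ if $W_j=W$ and $A^\top q^j=0$ if $W_j=W^\top$.
We claim that, given $\mathcal F_i$, the orthogonal projections of the matrices $\sqrt n\,W$
onto the spaces $V_i(W)$ are independent standard Gaussian elements of those spaces.
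This holds for $i=0$.
It persists across a line that is not a \MatMul{} line, since there $z^i$ is standard Gaussian
and independent of the matrices and $\mathcal F_{i-1}$ jointly.

Now let $W_i=W\in\calW$; the case of a transpose is symmetric.
The space $V_{i-1}(W)$ is the orthogonal sum of $V_i(W)$ and $\{v(q^i)^\top:P_iv=0\}$, and
both summands are $\mathcal F_{i-1}$-measurable.
The component of $\sqrt n\,W$ in the second summand has $v=\sqrt n\,(I-P_i)Wq^i$.
Orthogonal components of a standard Gaussian are independent.
Hence, given $\mathcal F_{i-1}$, the vector $z^i=v+P_i\xi^i$ is standard Gaussian and is
independent of the remaining components.
This proves the claim, and also the first assertion of the lemma.

Finally, put $N_{jk}=q^{\min(j,k)}\cdot z^{\max(j,k)}$.
It has law $\Gaus(0,1)$, because its first factor is a unit vector independent of the second.
For $j\in J$ we have $K_j=\{k\in K:k<j\}$, so \eqref{eq:Wq} for line $j$ reads
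\[
\sqrt n\,W_iq^j=z^j+Q_KZ_K^\top q^j-\sum_{k\in K}N_{jk}\,q^k .
\]
Multiply by $R_{ij}$, sum over $j\in J$, and use \eqref{eq:gs}.
\end{proof}

\subsection{Vectorwise Convergence}

We apply each $F_i$ to matrices row by row.

\begin{prop}\label{prop:gauss}
In Setup~\ref{setup:g}, the following hold for every $i\le M$.
\begin{enumerate}
\item[$(A_i)$] $|x^i-F_i(ZR^\top)|\prec1$.
\item[$(B_i)$] $\Sigma_{[i]}$ has a random block diagonal square root $S$ with
$|R_{[i]}-S|\prec n^{-1/2}$.
\end{enumerate}
\end{prop}

For the vector $x^i=c_n(\theta)\one$, statement $(A_i)$ says that
$\sqrt n\,|c_n(\theta)-\mathring c(\theta)|\prec1$.
So the proposition proves Theorem~\ref{thm:uniform} for Gaussian matrices.

\begin{proof}
Assume both statements for all earlier lines, and take $S$ from $(B_{i-1})$.
Let $z_\alpha\in\R^{i-1}$ be the rows of $Z_{[i-1]}$, and put $\bar x^j_\alpha=F_j(Sz_\alpha)$
for $j<i$.
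We have $|Z|_\infty\prec1$ and $|S|^2=\operatorname{tr}\Sigma_{[i-1]}\prec1$.
Also $|Z_{[i-1]}(R_{[i-1]}-S)^\top|\prec\sqrt n\cdot n^{-1/2}=1$.
Tameness and $(A_j)$ therefore give
\begin{equation}\label{eq:bar}
|\bar x^j|_\infty\prec1,\qquad|x^j-\bar x^j|\prec1\qquad(j<i).
\end{equation}
We will apply Lemma~\ref{lem:lln} with $S$ as part of the random parameter $U$.
Every value of $S$ is a square root of $\Sigma_{[i-1]}$, so the expectations in that lemma are
expectations under the exact limiting law.

If line $i$ is not a \MatMul{} line, we get $(B_i)$ by appending the $1\times1$ block $(1)$
to $S$. On an initial line, $(A_i)$ holds with no error. Three cases remain.

\medskip\noindent\emph{Showing $(A_i)$ on an \Outer{} line.}
Let $\bar X=(\bar x^1,\dots,\bar x^{i-1})$, with rows $\bar X_\alpha=F_{<i}(Sz_\alpha)$.
By \eqref{eq:lip} and \eqref{eq:bar}, $x^i=T_\psi(\bar X)+\Op(1)$.
We integrate out one slot at a time. Define tame functions by $\psi_r=\psi$ and
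\[
\psi_{s-1}(a_0;\dots;a_{s-1})=\E\,\psi_s(a_0;\dots;a_{s-1};F_{<i}(\gamma)).
\]
Lemma~\ref{lem:lln} with $U=(\bar X_{\beta_0},\dots,\bar X_{\beta_{s-1}},S)$ gives, uniformly
in $\beta_0,\dots,\beta_{s-1}$,
\[
\avg{\psi_s(\bar X_{\beta_0};\dots;\bar X_{\beta_s})}_{\beta_s}
=\psi_{s-1}(\bar X_{\beta_0};\dots;\bar X_{\beta_{s-1}})+\Op(n^{-1/2}).
\]
Using this for $s=r,\dots,1$ yields
$T_\psi(\bar X)_\alpha=\psi_0(\bar X_\alpha)+\Op(n^{-1/2})$.
By \eqref{eq:Fouter}, $\psi_0(\bar X_\alpha)=F_i(Sz_\alpha)$.
The $n$ coordinate errors have Euclidean norm $\Op(1)$.
Replacing $S$ by $R_{[i-1]}$ costs another $\Op(1)$, as in \eqref{eq:bar}.

\medskip\noindent\emph{Showing $(B_i)$ on a \MatMul{} line.}
Let $J=J_i$, and let $v=v(\theta)\in\R^J$ be deterministic with $|v|\le2$.
By \eqref{eq:gs}, $Y_J=\sqrt n\,Q_JR_J^\top$.
Using \eqref{eq:bar} and then the bound on $X_2$ in Lemma~\ref{lem:lln}, we get
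\begin{align*}
|R_J^\top v|=\frac{|Y_Jv|}{\sqrt n}
&=\Big\langle\Big(\sum_{j\in J}v_jG_j(Sz_\alpha)\Big)^2\Big\rangle_\alpha^{1/2}+\Op(n^{-1/2})\\
&=(v^\top\Sigma_Jv)^{1/2}+\Op(n^{-1/2}).
\end{align*}
Lemma~\ref{lem:align} involves a fixed number of such $v$, so it applies with some
$\eta\prec n^{-1/2}$.
Thus the square root of $\Sigma_J$ nearest to $R_J$ is within $\Op(n^{-1/2})$ of it. (Break
ties lexicographically to make the choice measurable.)
Use this square root as the new block on $J$, and keep the other blocks of $S$.

\medskip\noindent\emph{Showing $(A_i)$ on a \MatMul{} line.}
Here $S$ is still the matrix from $(B_{i-1})$, and $K=K_i$.
The first term of \eqref{eq:cond} is the $i$th column of $ZR^\top$.
The third term is $\Op(1)$, since $\sum_jR_{ij}^2=|y^i|^2/n\prec1$.
For the second term, \eqref{eq:bar} and Lemmas~\ref{lem:lln} and~\ref{lem:stein} give
\[
\frac1nZ_{[i-1]}^\top y^i=\avg{z_\alpha\,G_i(Sz_\alpha)}_\alpha+\Op(n^{-1/2})
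=S^\top b^i+\Op(n^{-1/2})=R_{[i-1]}^\top b^i+\Op(n^{-1/2}).
\]
Keep the coordinates in $K$. Since $R$ is block diagonal, we find
\[
\frac1{\sqrt n}\,Q_KZ_K^\top y^i=\sqrt n\,Q_KR_K^\top b^i_K+\Op(1)
=\sum_{k\in K}b^i_k\,y^k+\Op(1).
\]
By the induction hypothesis, $y^k=G_k(ZR^\top)+\Op(1)$.
Comparing with \eqref{eq:Fmat} proves $(A_i)$.
\end{proof}

\section{Non-Gaussian Matrices}\label{sec:nongauss}

Call the matrices \emph{admissible} if their entries are independent of each other and of the
initial vectors, are centered, have variance at most $1/n$, and satisfy
$\|W_{\alpha\beta}\|_p\le\mu_pn^{-1/2}$ for every $p$.
We fix the constants $\mu_p$ large enough to cover both the given entries and
$\Gaus(0,1/n)$ entries.
All bounds in this section are uniform over admissible laws.

\subsection{No Entry Is Large}

\begin{lemma}\label{lem:deloc}
For admissible matrices and pseudo-Lipschitz nonlinearities, $\|W\|\prec1$ for every
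$W\in\calW$, and $|x^i|_\infty\prec1$ for every $i$.
\end{lemma}
\begin{proof}
Split each entry $w$ of $W$ into $w1_{|w|\le1}$ and $w1_{|w|>1}$, and center both parts.
The matrix of first parts has operator norm $\Op(1)$ by the matrix Bernstein inequality with
$L=2$.
Since $\E|w|^p1_{|w|>1}\le\E|w|^{4p}=O(n^{-2p})$, each second part has $L^p$ norm $O(n^{-2})$.
Summing over the $n^2$ entries proves the first claim.

For the second claim, induct on $i$.
Initial lines are clear, and \Outer{} lines follow from the polynomial growth of $\psi$.
On a \MatMul{} line, fix $\alpha$ and let $w\in\R^n$ be row $\alpha$ of $W_i$.
Set these $n$ entries of the underlying matrix to zero and rerun the first $i-1$ lines,
marking the new run with tildes.
No operator norm increases. For a \MatMul{} line $k<i$,
\[
|(W_k-\tilde W_k)y^k|=
\begin{cases}
|x^k_\alpha|&\text{if $W_k=W_i$,}\\
|y^k_\alpha|\,|w|&\text{if $W_k=W_i^\top$,}\\
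0&\text{otherwise.}
\end{cases}
\]
Each of these is $\Op(1)$, by induction and because $|w|\le\|W_i\|$.
Lemma~\ref{lem:stab} gives $|y^i-\tilde y^i|\prec1$, and hence $|\tilde y^i|\prec\sqrt n$.
Now
\[
x^i_\alpha=w\cdot\tilde y^i+w\cdot(y^i-\tilde y^i).
\]
The second term is $\Op(1)$ by Cauchy--Schwarz.
Since $\tilde y^i$ is independent of $w$, the first term is $\Op(1)$ by the
Marcinkiewicz--Zygmund inequality, applied conditionally on $\tilde y^i$.
Take the maximum over $\alpha$.
\end{proof}

\subsection{The Influence of One Matrix Entry}

\begin{lemma}\label{lem:deriv}
Suppose that the matrices are admissible and the nonlinearities are polynomially smooth.
Let $\partial$ be the derivative in one entry $W_{\alpha\beta}$.
Then every scalar $c$ satisfies $\partial^kc\prec n^{-1}$ for $k=1,2,3$.
\end{lemma}
\begin{proof}
\emph{Vectors.} We first show by induction that every vector of any such program satisfies
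\begin{equation}\label{eq:dvec}
|\partial x^i|+|\partial^2x^i|\prec1 .
\end{equation}
On initial lines both derivatives vanish.
On a \MatMul{} line, $\partial^kx^i=W_i\,\partial^ky^i+k(\partial W_i)\,\partial^{k-1}y^i$.
The matrix $\partial W_i$ has at most one nonzero entry, equal to $1$.
So $|\partial^kx^i|\le\|W_i\|\,|\partial^ky^i|+k|\partial^{k-1}y^i|_\infty\prec1$ for $k=1,2$,
by Lemma~\ref{lem:deloc} and induction.
On an \Outer{} line, let $a=(X_{\beta_0};\dots;X_{\beta_r})$ be the argument of $\psi$.
The chain rule gives
\[
|\partial[\psi(a)]|+|\partial^2[\psi(a)]|\le\Lambda\,(|\partial a|+|\partial^2a|),\qquad
\Lambda=\max_{\beta_0,\dots,\beta_r}\big(|\nabla\psi(a)|+|\nabla^2\psi(a)|\,|\partial a|\big)\prec1 .
\]
Averaging as in the derivation of \eqref{eq:lip} bounds the left side of \eqref{eq:dvec} by
$C\Lambda(|\partial X|+|\partial^2X|)\prec1$.

\smallskip\noindent\emph{Scalars.}
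Let $x^m=c\one$, so that $c$ is the average of $x^m$, and discard all later lines.
Define the backpropagation vectors
\[
d^m=\one,\qquad d^j=\sum_{i>j}\Big(\frac{\partial x^i}{\partial x^j}\Big)^{\!\top}d^i
\quad(j=m-1,\dots,1),
\]
where the Jacobian is that of line $i$ alone.
For a \MatMul{} line $i$, the summand is $W_i^\top d^i$ or $0$.
For an \Outer{} line $i$, its entry at $\rho\in[n]$ is
\[
\sum_{s=0}^r\ \frac1{n^r}\sum_{\beta_0,\dots,\beta_r:\ \beta_s=\rho}
d^i_{\beta_0}\,\psi_{s,j}(X_{\beta_0};\dots;X_{\beta_r}),
\]
where $\psi_{s,j}$ is the derivative of $\psi$ in coordinate $j$ of slot $s$.
After the summation indices are renamed, this is an \Outer{} with a polynomially smooth
function.
So the $d^j$ are vectors of a longer program, and Lemma~\ref{lem:deloc} and \eqref{eq:dvec}
apply to them too.
By the chain rule,
\[
n\,\partial c=\sum_{i:\,W_i=W}d^i_\alpha\,y^i_\beta+\sum_{i:\,W_i=W^\top}d^i_\beta\,y^i_\alpha .
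\]
Every factor on the right is $\Op(1)$, and so are its first two derivatives.
The product rule finishes the proof.
\end{proof}

\subsection{Replacing the Entries}

\begin{proof}[Proof of Theorem~\ref{thm:uniform} in Setup~\ref{setup:ng}]
Fix an even $p\ge4$ and $\epsilon>0$, and order the $N=|\calW|n^2$ matrix entries.
Let $\Delta_k$ be the value of $c_n(\theta)-\mathring c(\theta)$ when the first $k$ entries have
their given laws and the others are independent $\Gaus(0,1/n)$ variables.
Put $m=\max_{0\le k\le N}\|\Delta_k\|_p$, which is finite by Lemma~\ref{lem:deloc}.

Fix $k\ge1$, and let $\Delta(s)$ be $\Delta_k$ with the $k$th entry set to $s$.
Then $\Delta_k$ and $\Delta_{k-1}$ both have the form $\Delta(w)$, where $w$ is independent of
the function $\Delta$ and has mean $0$ and variance $1/n$.
Put $h=\Delta^p$ and $D=|\Delta'|+|\Delta''|+|\Delta'''|$. Differentiating three times gives
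\begin{equation}\label{eq:h3}
|h'''|\le p^3D\,(|\Delta|+D)^{p-1}.
\end{equation}

For either choice of $w$ and any $\tau\in[0,1]$, the matrices with $k$th entry $\tau w$ are
admissible.
Lemma~\ref{lem:deriv} gives $D(\tau w)\prec n^{-1}$, and integrating in $\tau$ gives
$\Delta(\tau w)-\Delta(w)\prec n^{-3/2}$.
Also $\Delta_0\prec n^{-1/2}$ by the Gaussian case.
We can therefore choose $\delta=C(1+|\theta|)^Cn^{-1/2+\epsilon}$ so that, for all $k$, $w$,
and $\tau$,
\[
\|\Delta_0\|_p\le\delta,\qquad Np^3\,\|w^3D(\tau w)\|_p\le\delta,\qquad
\big\|\,|\Delta(\tau w)|+D(\tau w)\big\|_p\le m+\delta .
\]

Now expand
\[
h(w)=h(0)+h'(0)w+\tfrac12h''(0)w^2+\tfrac12\int_0^1(1-\tau)^2\,w^3h'''(\tau w)\,d\tau .
\]
The first three terms have the same expectation for both choices of $w$.
By \eqref{eq:h3} and H\"older's inequality, the expectation of the last term is at most
$\delta(m+\delta)^{p-1}/(6N)$ in absolute value.
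Hence $|\E\Delta_k^p-\E\Delta_{k-1}^p|\le\delta(m+\delta)^{p-1}/N$.
Summing up to the index that attains $m$ gives
\[
m^p\le\delta^p+\delta(m+\delta)^{p-1}.
\]
If $m\ge\delta$, the right side is at most $2^p\delta m^{p-1}$.
So in every case $\|\Delta_N\|_p\le m\le2^p\delta$.
\end{proof}

\section{Random Initial Scalars}\label{sec:scalars}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
In Setup~\ref{setup:g}, replace $\cc^0$ by $0$ whenever $|\cc^0|>1$.
Almost surely this affects only finitely many $n$.
So in both setups we may assume that every moment of $\cc^0$ is bounded in $n$.

If $|\theta'-\theta|_\infty\le n^{-1/2}$, then $|\theta'_j\one-\theta_j\one|\le1$ for each $j$.
Lemmas~\ref{lem:stab} and~\ref{lem:deloc} then bound $\sqrt n\,|c_n(\theta')-c_n(\theta)|$ by
a quantity that is $\Op(1)$ and does not depend on $\theta'$.
Together with Theorem~\ref{thm:uniform}, this gives
\begin{equation}\label{eq:local}
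\mathcal E_n(\theta):=\sup_{|\theta'-\theta|_\infty\le n^{-1/2}}
|c_n(\theta')-\mathring c(\theta)|\prec n^{-1/2}.
\end{equation}

This finite-width estimate also shows that the limit is continuous at $0$.
For small $\theta\ne0$, choose $n=\lfloor|\theta|^{-2}\rfloor$.
Comparing both $\mathring c(\theta)$ and $\mathring c(0)$ with $c_n(\theta)$ gives
$|\mathring c(\theta)-\mathring c(0)|\le\mathcal E_n(\theta)+\mathcal E_n(0)$.
Take expectations and use \eqref{eq:local}. For every $\epsilon\in(0,1)$ we get
\begin{equation}\label{eq:holder}
|\mathring c(\theta)-\mathring c(0)|\le C_\epsilon|\theta|^{1-\epsilon}(1+|\theta|)^C .
\end{equation}
This extends to all $\theta$, because $\mathring c$ has polynomial growth by the tameness of
the $F_i$.

Finally, round each coordinate of $\cc^0$ toward zero to get $U\in n^{-1}\mathbb Z^l$.
Then $|U|\le|\cc^0|$ and $|U-\cc^0|_\infty\le n^{-1/2}$.
By \eqref{eq:local} and \eqref{eq:holder},
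\begin{equation}\label{eq:final}
|c-\mathring c|=|c_n(\cc^0)-\mathring c(0)|
\le\mathcal E_n(U)+C_\epsilon|\cc^0|^{1-\epsilon}(1+|\cc^0|)^C .
\end{equation}
Lemma~\ref{lem:sub} gives $\mathcal E_n(U)\prec n^{-1/2}$, now with no parameter left.
So the first term of \eqref{eq:final} tends to $0$ in every $L^p$.
It is also $\tilde O(n^{-1/2})$, by Markov's inequality and the Borel--Cantelli lemma.

The second term tends to $0$ almost surely.
All of its moments are bounded in $n$, so it tends to $0$ in every $L^p$ as well.
This proves the first two claims of the theorem.
If $\cc^0=\tilde O(n^{-1/2})$, the second term is $\tilde O(n^{-(1-\epsilon)/2})$.
Since $\epsilon$ is arbitrary, $c-\mathring c=\tilde O(n^{-1/2})$.
\end{proof}

\end{document}
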